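# Oracle-length bands with honest average coverage after variable screening in the varying coefficient Cox model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the ordinary Wald band, refitted on the same data after variable screening, is valid in the varying coefficient Cox model. Validity means correct coverage on average over the exposure, uniformly over sparse models and with no minimum signal condition. We use undersmoothed polynomial partial likelihood fits on $1/h$ disjoint windows. We assume bounded covariates and linear predictor, a sparse eigenvalue condition, and that the number $s$ of active covariates among $p$ is at most a small power of $nh$. If $sh\log p\to0$, an exhaustive screening rule gives a valid Wald band whose average length is at most that of the oracle that knows the support. If $sh\log p\to\infty$ and $p\ge s^3$, no procedure does so. A polynomial-time rule succeeds asymptotically if $s^2h\log p\to0$, under stronger eigenvalue, growth and undersmoothing conditions. A reduction from sparse principal component analysis gives conditional evidence that the exponent 2 is necessary. For $p\ge s^3$ and $p\to\infty$, oracle length is impossible if coverage is required at a fixed exposure value.

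**AMS 2000 subject classifications:** 62N01, 62G15.

**Keywords and phrases:** Average coverage, Cox model, Non-marginal screening, Post-selection inference, Varying coefficient.

## 1. INTRODUCTION

The varying coefficient Cox model
$$\lambda(t\mid Z,V)=\lambda_0(t)\exp\{\beta(V)^TZ\}\tag{1}$$
lets the effects of a $p$-vector $Z$ change with an exposure $V$, such as age. For fixed $p$, local partial likelihood supplies estimates and confidence intervals [11]. When $p$ far exceeds the sample size $n$, it is usual to screen first [12] and then refit. Non-marginal screening methods for (1) were proposed in [29] and by Qu and Sun [22]. The latter paper ends its data analysis with five estimated curves and their 95% pointwise intervals.

There are two reasons to distrust such intervals. The retained covariates were chosen with the same data, and weak active covariates may have been dropped. Sure screening removes the second problem only by assuming that no effect is weak. Condition (8) of [22], for example, excludes every coefficient that crosses zero. Oracle results based on selection consistency, such as [8], have a similar limitation. In parametric regression the obstacle is real: intervals computed after selection can undercover badly [19, 20].

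The known remedies have a cost. Simultaneous post-selection intervals [1] are wider and target submodel coefficients. Debiasing has been developed for Cox models [13], varying coefficient models [10, 17] and additive models [15]. It places conditions on the inverse information, or on a projection onto all other covariates. In model (1) the variance obtained by adjusting for all covariates can far exceed the oracle variance when they are correlated, which is the setting that motivates non-marginal screening.

In this article, we show that the parametric obstacle disappears for varying coefficients when coverage is averaged over the exposure, and we find the order of the threshold at which it returns. Let $h$ be the window width and let $s$ bound the number of active covariates. Under the boundedness, eigenvalue, growth and undersmoothing conditions stated in Sections 3 and 4, the results are as follows.

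1. After any rule that retains fewer than $k-s$ covariates, the Wald band is valid if $kh\log p\to0$ and the omitted signal is small in most windows.
2. If $sh\log p\to0$, a suitable rule makes the Wald band uniformly valid and no longer on average than the oracle band. No signal condition, sample splitting or debiasing is needed.
3. If $sh\log p\to\infty$ and $p\ge s^3$, no band has both properties.
4. Polynomial time suffices when $s^2h\log p\to0$. When $1/h\le s^{2-\delta}$ and $p\ge s^3$, it would give an efficient test for sparse principal components in a regime conjectured to be hard.

The explanation is that all windows share one support. Choosing it uses about $s\log p$ units of information, spread over $1/h$ independent windows. Moreover, a bias too small to see in one window becomes visible when it recurs in a positive fraction of them.

Average coverage goes back to [21, 26], and [7] showed that it permits some adaptation to smoothness. Bounding selection bias by information usage is the idea of [23]. Our exhaustive rule combines the comparison of Hausman [16] with the target-specific selection of [9]. That selection is easier than estimation for nonparametric components was shown for additive models in [27]. The lower bounds follow the mixture method used in [6], and [28] gives a related computational barrier for linear functionals in sparse linear regression. To our knowledge, neither uniform oracle inference after screening nor its thresholds were known for varying coefficient models.

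Section 2 describes the screening rules. Section 3 gives their properties, and Section 4 gives the lower bounds. Section 5 concludes, and all proofs are in the Appendix.

## 2. SCREENING METHODS FOR INFERENCE

### 2.1 Refitted bands

We observe $n$ independent copies of $(X,\Delta,Z,V)$, where $X=\min(T,C)$ and $\Delta=\mathbf 1(T\le C)$ for a failure time $T$ and a censoring time $C$. Write $Y_i(t)=\mathbf 1(X_i\ge t)$ and $M^*=\{j:\beta_j\not\equiv0\}$.

Divide the exposure range $[0,1)$ into $m=1/h$ windows $\mathcal W_l=[(l-1)h,lh)$, and put $N=nh$. Fix an integer $q\ge1$. For $v\in\mathcal W_l$, let $\phi(v)=(1,y,\ldots,y^{q-1})^T$ with $y=v/h-l+1$, and set $W_i=Z_i\otimes\phi(V_i)$. Vectors in $R^{qp}$ consist of $p$ blocks, and a set used as a subscript selects blocks. The log partial likelihood of window $l$ is
$$\ell_l(\theta)=\sum_{i:V_i\in\mathcal W_l}\Delta_i\Big[\theta^TW_i-\log\sum_{i':V_{i'}\in\mathcal W_l}Y_{i'}(X_i)e^{\theta^TW_{i'}}\Big].$$
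For $q=1$ this is the local partial likelihood of [22] with a uniform kernel, evaluated on disjoint windows.

Let $\hat\theta_{l,M}$ maximize $\ell_l$ over vectors supported on $M$. Fix a covariate $j$ of interest, and let $\varphi=\varphi(v)$ have $\phi(v)$ in block $j$ and zeros elsewhere. For $M\ni j$ and $v\in\mathcal W_l$, define
$$\hat\beta_M(v)=\varphi^T\hat\theta_{l,M},\qquad \hat\sigma_M^2(v)=\varphi_M^T\{-\ddot\ell_l(\hat\theta_{l,M})_{MM}\}^{-1}\varphi_M .$$
The Wald band is $I_M(v)=\hat\beta_M(v)\pm z\hat\sigma_M(v)$, where $z=\Phi^{-1}(1-\alpha/2)$. If the maximizer or the inverse does not exist, we say that the fit fails and set $I_M(v)=R$. The *oracle band* is $I_S$ with $S=M^*\cup\{j\}$.

The average coverage and average length of any band $I$ are
$$\mathrm{AC}(I)=\int_0^1\mathbf 1\{\beta_j(v)\in I(v)\}\,dv,\qquad \mathrm{AL}(I)=\int_0^1|I(v)|\,dv .$$

### 2.2 An exhaustive rule

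For $j\in M\subseteq U$, define
$$\psi_{M,U}(v)=\min\Big\{1,\frac{\hat\sigma_M(v)}{\hat\sigma_U(v)}\Big\}-\exp\Big[-\frac{\{\hat\beta_M(v)-\hat\beta_U(v)\}^2}{2\hat\sigma_M^2(v)}\Big].\tag{2}$$
In any window where a fit fails or $N\|\hat\theta_{l,M}-\hat\theta_{l,U}\|^2>s\log^2n$, set $\psi_{M,U}=1$ instead. The statistic is bounded. When $U\supseteq M^*$, its mean is close to zero only if $\hat\beta_M(v)$ is nearly unbiased.

Given a tolerance $\epsilon_n$, call $M$ *admissible* if $j\in M$, $|M|\le s+1$ and
$$\max_{|M'|\le s}\int_0^1\psi_{M,M\cup M'}(v)\,dv\le\epsilon_n .\tag{3}$$
Let $\hat M$ minimize $\mathrm{AL}(I_M)$ over the admissible sets, with $\hat M=\{j\}$ if there are none.

### 2.3 A swapping and pruning algorithm

Define
$$F(M)=2h\sum_{l=1}^m\ \sup_{\theta:\,\theta_{M^c}=0}\ell_l(\theta)-q|M|,\qquad L(M)=\sqrt N\,\mathrm{AL}(I_M).$$
Maximizing $F$ over sets of a given size is the disjoint-window version of the group-sparse criterion (3) of [22]. The following algorithm has an integer parameter $\kappa$.

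**Algorithm 1.**

*Step 1.* In each window, let $\check\theta_l$ maximize $\ell_l(\theta)-\kappa\sqrt{N\log p}\,\|\theta\|_1$. Let $M_0$ consist of $j$ and every $a$ with $\max_l\|\check\theta_{la}\|>\kappa^2\sqrt{s\log p/N}$.

*Step 2.* Start from any $M\supseteq M_0$ of size $\kappa s$, returning $M_0$ if there is none. Repeat the following swap $\lceil\kappa s\log n\rceil$ times. Add the covariate that gives the largest $F$, and then delete the covariate outside $M_0$ whose removal leaves the largest $F$. Call the result $M_1$.

*Step 3.* Start from $M=M_1$. Among the $a\in M\setminus M_0$ with $L(M\setminus a)<L(M)$, choose one minimizing
$$\frac{F(M)-F(M\setminus a)}{L(M)-L(M\setminus a)}.$$
If $F(M\setminus a)\ge F(M_1)-\epsilon_n$, delete $a$ and repeat. If not, or if there is no candidate, return $\check M=M$.

The algorithm solves polynomially many concave maximization problems. Step 2 is a replacement scheme of the kind studied in [24]. Step 3 removes retained covariates that lengthen the band without improving the fit.

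## 3. HONEST ORACLE PROPERTY

Fix $K\ge3$. Let $\mathcal P=\mathcal P_n(s,k,\omega)$ be the class of models (1) that satisfy the following conditions.

(C1) The density of $V$ lies in $[1/K,K]$ on $[0,1)$. Also $\|Z\|_\infty\le K$ and $|\beta(V)^TZ|\le K$.

(C2) $T$ and $C$ are independent given $(Z,V)$. Moreover, $C\le\tau$, $P(C=\tau\mid Z,V)\ge1/K$, and $\Lambda_0(\tau)=\int_0^\tau\lambda_0\in[1/K,K]$.

(C3) For every $v$ and every $u\in R^p$ with at most $k$ nonzero entries,
$$\mathrm{var}(u^TZ\mid V=v)\ge\|u\|^2/K,\qquad E\{(u^TZ)^2\mid V=v\}\le K\|u\|^2 .$$

(C4) $|M^*|\le s$. For each $l$ there is a $\theta_l^*$ supported on $M^*$ such that $\sum_a|\beta_a(v)-\theta_{la}^{*T}\phi(v)|\le\omega$ on $\mathcal W_l$.

Condition (C3) is a population counterpart of the sparse eigenvalue condition in [22]. Condition (C4) holds with $\omega=O(h^q)$ if $\sum_a\sup|\beta_a^{(q)}|$ is bounded. It also allows jumps between windows. Nothing is assumed about the signs or minimum sizes of the coefficients.

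Throughout, $p\ge2$ and $N\ge n^{c}$ for a fixed $c>0$. All statements in probability are uniform over $\mathcal P$. A band is *honest* if $\mathrm{AC}(I)\ge1-\alpha-o_P(1)$.

We measure the signal omitted by a set $M$ by
$$\Omega(M)=h\sum_{l=1}^m\min\{1,N\|\theta^*_{l,M^c}\|^2\}.$$

**Theorem 3.1.** *Suppose that $k^3\log^2n/N\to0$, $\sqrt N\omega\to0$ and $kh\log p\to0$. There is a constant $c_0$, depending only on $K,q,\alpha$, such that*
$$|\mathrm{AC}(I_M)-(1-\alpha)|\le c_0\,\Omega(M)+o_P(1)$$
*simultaneously for all $M$ with $|M|\le k-s$ and all $j\in M$.*

In particular, every sure screening rule of this size gives honest bands, however its false positives were chosen. The main theorem removes the need for sure screening and also attains the oracle length.

**Theorem 3.2.** *Suppose that $k\ge3s$,*
$$\rho_n=\frac{s^{3/2}\log^2n}{\sqrt N}+\sqrt N\omega\to0,\qquad\text{and}\qquad sh\log p\to0 .$$
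*Let $\epsilon_n\to0$ with $\epsilon_n/(\rho_n+\sqrt{sh\log p})\to\infty$. Then the rule of Section 2.2 satisfies*
$$\mathrm{AC}(I_{\hat M})=1-\alpha+o_P(1),\qquad P\{\mathrm{AL}(I_{\hat M})\le\mathrm{AL}(I_S)\}\to1 .$$
*Both conclusions hold simultaneously for all $j$, with $\hat M$ and $S$ depending on $j$.*

**Remark 3.1.** Take $q=2$, bounded $s$, bounded second derivatives, and $h\asymp n^{-\gamma}$ with $1/5<\gamma<1$. Theorem 3.2 then allows $\log p=o(n^\gamma)$. A smaller bandwidth therefore permits a larger dimension, which reverses the direction found for the screening bound in [22]. For $\gamma>1/2$, $\log p$ may even exceed the number of subjects in a window.

**Theorem 3.3.** *Let $\kappa$ be a sufficiently large constant, depending only on $K$ and $q$. Suppose that $p\ge n$, $k\ge2\kappa s$ and*
$$e_n=s\sqrt{h\log p}+\frac{s^{9/2}(\log p)^{3/2}}{\sqrt N}+s^2\omega\sqrt{N\log p}\to0 .$$

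*(a) Let $\tilde M$ maximize $F$ over sets of size $k_0$, where $s\le k_0\le\kappa s$. Then $\mathrm{AC}(I_{\tilde M})=1-\alpha+o_P(1)$ simultaneously for all $j\in\tilde M$.*

*(b) Algorithm 1 with $\epsilon_n=\sqrt{e_n}$ satisfies*
$$\mathrm{AC}(I_{\check M})=1-\alpha+o_P(1),\qquad \mathrm{AL}(I_{\check M})\le\{1+o_P(1)\}\,\mathrm{AL}(I_S).$$

**Remark 3.2.** Part (a) justifies refitting after the disjoint-window version of the criterion of [22], without its minimum signal condition. None of the selected sets needs to contain $M^*$.

## 4. LOWER BOUNDS

If $k\ge3s$ and $\rho_n\to0$, the oracle band for a fixed $j$ has average length of exact order $N^{-1/2}$ with probability tending to one (see (10) below). We now show when this order cannot be reached. In this section $j=1$, $\alpha<1/2$, $s\ge2$, $3s\le k=O(s)$, and $\omega\ge0$ is arbitrary.

**Theorem 4.1.** *Suppose that $p\ge s^3$ and $p\to\infty$. There is a constant $c>0$ with the following properties.*

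*(a) Every honest band satisfies*
$$\sup_{\mathcal P}P\Big[\mathrm{AL}(I)\ge c\min\{(s\log p/n)^{1/2},\,s^{-1/2}\}\Big]\to1 .$$
*This remains true if $\mathcal P$ is restricted to constant coefficients.*

*(b) Fix $v_0$. Every interval $I$ with $\liminf_n\inf_{\mathcal P}P\{\beta_1(v_0)\in I\}\ge1-\alpha$ satisfies*
$$\liminf_n\ \sup_{\mathcal P}P\Big[|I|\ge c\min\{(s\log p/N)^{1/2},\,s^{-1/2}\}\Big]\ge1-2\alpha .$$

Suppose that $s/N\to0$. The bound in (a) is then of larger order than $N^{-1/2}$ whenever $sh\log p\to\infty$, so the threshold in Theorem 3.2 is sharp in order. The bound in (b) is always of larger order, so averaging over the exposure is essential.

For the computational bound, consider sparse principal component detection. One observes independent vectors $y_1,\ldots,y_m\in R^{p-1}$. They are $\mathcal N(0,\mathrm{Id})$ under the null. Under the alternative they are $\mathcal N\{0,\mathrm{Id}+\vartheta\mathbf 1_A\mathbf 1_A^T/(s-1)\}$ for an unknown set $A$ of size $s-1$.

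**Theorem 4.2.** *Suppose that $m\to\infty$ and $(s+m)\log^2n/N\to0$. Suppose that a randomized polynomial-time procedure gives an honest band with $P\{\mathrm{AL}(I)\le c_1N^{-1/2}\}\to1$ for some constant $c_1$. Then, for some constant $\vartheta$, the detection problem has a randomized test with vanishing errors and running time polynomial in $n$ and $p$.*

**Remark 4.1.** Let $n$ and $p\ge s^3$ be polynomial in $s$, and let $m\le s^{2-\delta}$. Efficient detection at constant $\vartheta$ is then conjectured to be impossible; see [2, 5] for reductions from planted clique in closely related regimes. We use this only as a conjecture. Under it, honest oracle bands exist but cannot be computed in polynomial time when, for example, $s\asymp n^{1/20}$, $m\asymp s^{3/2}$, $p=n$ and $\omega=0$. Theorems 4.1(b) and 4.2 use step functions, and we do not claim them for globally smooth classes.

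## 5. CONCLUSION

For undersmoothed fits of model (1) under (C1)–(C4) and the stated growth conditions, the possibility of honest oracle inference in average coverage is decided by comparing $s\log p$ with the number of windows. Polynomial-time inference succeeds when the number of windows is large compared with $s^2\log p$.

The results also give a warning. In the ovarian cancer analysis of [22], $s\log p$ is about 47 for $s=5$, and the bandwidth leaves only a few windows. Our theorems do not validate intervals in that range.

We have not treated overlapping kernels, unbounded covariates, data-driven bandwidths or the critical case $sh\log p\asymp1$. Finite-sample performance also remains to be studied.

## APPENDIX A. PROOFS

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $K,q,\alpha$ unless stated otherwise. By Chernoff's bound, all window counts satisfy $n_l\asymp N$ with probability tending to one. For the results of Section 3 we condition on window labels with this property. The windows are then independent, and the observations within a window are independent and identically distributed. We drop the index $l$ when working in one window.

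Let $P^\circ$ be the law obtained by replacing $\beta(V)^TZ$ with $\theta^{*T}W$. Given a linear predictor $\eta$, the density of $(X,\Delta)$ is proportional to $\exp\{\Delta\eta-\Lambda_0(X)e^\eta\}$. Hence, for one observation,
$$dP/dP^\circ=1+O(\omega)\quad\text{uniformly}.\tag{4}$$
Define
$$\mathcal M_i(t)=\Delta_i\mathbf 1(X_i\le t)-\int_0^tY_ie^{\theta^{*T}W_i}d\Lambda_0,\qquad \bar w(t)=\frac{E^\circ\{Y(t)e^{\theta^{*T}W}W\}}{E^\circ\{Y(t)e^{\theta^{*T}W}\}},$$
$$w_i=\int_0^\tau(W_i-\bar w)\,d\mathcal M_i,\qquad H=\frac{n_l}{N}E^\circ(w_iw_i^T),\qquad \xi=\frac1{\sqrt N}\sum_i(w_i-Ew_i).$$
The entries of $w_i$ are bounded.

Let $u$ have at most $k$ nonzero blocks. We have
$$u^THu=\frac{n_l}N\int_0^\tau E^\circ\big[Ye^{\theta^{*T}W}\{u^T(W-\bar w)\}^2\big]d\Lambda_0,$$
and $E^\circ\{Y(t)e^{\theta^{*T}W}\mid Z,V\}\asymp1$. So $u^THu$ lies between constant multiples of $E\,\mathrm{var}(u^TW\mid V)$ and $E(u^TW)^2$. Conditions (C1) and (C3), together with (4), give
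$$u^THu\asymp\|u\|^2,\qquad |Eu^Tw_i|\lesssim\omega\|u\|,\qquad \mathrm{var}(u^T\xi)=\{1+O(\omega)\}u^THu .\tag{5}$$
The Wasserstein distance from a sum of independent centered variables to the normal law of the same variance is at most the sum of third absolute moments divided by that variance [14]. Since $\sqrt N\omega\to0$, it follows that
$$d_W\{u^T\xi,\ \mathcal N(0,u^THu)\}\lesssim\sqrt{k/N}\,\|u\| .\tag{6}$$

**Lemma A.1.** *Let $J$ be a nonempty set of covariates, with $x=\log(n|J|)=o(N)$. There is an event $\mathcal E(J)$ of probability $1-O(n^{-2})$ on which, in all entries indexed by $J$,*
$$\dot\ell(\theta^*)=O(\sqrt{Nx}),\qquad \dot\ell(\theta^*)-\sum_iw_i=O(x),\qquad -\ddot\ell(\theta^*)-NH=O(\sqrt{Nx}).$$

*Proof.* Work first under $P^\circ$. For $r=0,1,2$, each entry of $n_l^{-1}\sum_iY_i(t)e^{\theta^{*T}W_i}W_i^{\otimes r}$ averages bounded variables multiplied by threshold indicators. By the Vapnik–Chervonenkis bound and the bounded difference inequality [4], all entries indexed by $J$ are within $O(\sqrt{x/N})$ of their means, uniformly in $t$, except with probability $n^{-4}$. The mean for $r=0$ is bounded below.

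Consequently the weighted mean $\bar W(t)$ and the weighted covariance of the risk set are entrywise within $O(\sqrt{x/N})$ of their population versions $\bar w(t)$ and $\Sigma(t)$. The matrix $-\ddot\ell(\theta^*)$ is the sum of these covariances over the failure times, and $E^\circ\{\Delta\Sigma(X)\}=E^\circ(w_iw_i^T)$. Hoeffding's inequality gives the third bound, and also $\sum_iw_i=O(\sqrt{Nx})$.

Next,
$$\dot\ell(\theta^*)-\sum_iw_i=-\sum_i\int_0^\tau(\bar W-\bar w)\,d\mathcal M_i .$$
In each coordinate, replace the predictable integrand by zero wherever it exceeds the bound just proved. This gives a martingale with jumps $O(\sqrt{x/N})$ and predictable variation $O(x)$. A martingale with jumps at most $b$ and predictable variation at most $\nu$ is $O(\sqrt{\nu t}+bt)$ with probability $1-2e^{-t}$ [25]. Taking $t\asymp x$ proves the second bound, and hence the first.

The total failure probability under $P^\circ$ is $O(n^{-4})$. By (4), the likelihood ratio of the whole window has second moment $\{1+O(\omega^2)\}^{n_l}=O(1)$. The Cauchy–Schwarz inequality transfers the bound to $P$. □

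Put $\mu=\sqrt N\theta^*$. For $|M\cup M^*|\le k$, define the following quantities, padding vectors with zeros:
$$\mu^M=H_{MM}^{-1}(H\mu)_M,\qquad u^M=\mu^M+H_{MM}^{-1}\xi_M,\qquad b_l(M)=(\mu-\mu^M)^TH(\mu-\mu^M).$$
By (5), $b_l(M)\asymp\|\mu^M-\mu\|^2\asymp\|\mu_{M^c}\|^2$. The vector $u^M$ maximizes $2\xi^T(u-\mu)-(u-\mu)^TH(u-\mu)$ over vectors supported on $M$. The maximum is
$$G_l(M)=-b_l(M)+2\xi^T(\mu^M-\mu)+\xi_M^TH_{MM}^{-1}\xi_M .\tag{7}$$

**Lemma A.2.** *Let $R\ge c_*kx$ for a large constant $c_*$, and suppose that $\rho=R\sqrt{k/N}+\sqrt N\omega\to0$. On $\mathcal E(J)$, the following hold for every $M$ with $M\cup M^*\subseteq J$ and $|M\cup M^*|\le k$.*

*(i) If $\|\mu_{M^c}\|^2\le R$, the fit exists, $\|\xi_{M}\|\lesssim\sqrt{kx}$, and*
$$\|\sqrt N\hat\theta_M-u^M\|+\|N^{-1}\ddot\ell(\hat\theta_M)_{MM}+H_{MM}\|\lesssim\rho,\tag{8}$$
$$2\{\ell(\hat\theta_M)-\ell(\theta^*)\}=G_l(M)+O(\sqrt R\rho).\tag{9}$$

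*(ii) If $\|\mu_{M^c}\|^2>R$, then $\ell(\theta)\le\ell(\theta^*)-1$ for every $\theta$ supported on $M$.*

*Proof.* Restrict all vectors and matrices to $M\cup M^*$, and let $f(d)=\ell(\theta^*+d/\sqrt N)-\ell(\theta^*)$. Lemma A.1 and (5) give
$$\|\dot f(0)\|\lesssim\sqrt{kx},\qquad \|\dot f(0)-\xi\|\lesssim\rho,\qquad \|\ddot f(0)+H\|\lesssim k\sqrt{x/N}.$$

If $\|d\|\lesssim\sqrt R$, each linear predictor changes by $O(\sqrt{kR/N})$. Every risk-set weight therefore changes by a factor $1+O(\sqrt{kR/N})$, and so does every risk-set variance. On this ball,
$$\|\ddot f(d)+H\|\lesssim\sqrt{kR/N},\qquad \|\dot f(d)-\xi+Hd\|\lesssim\rho .$$
Integrating gives $2f(d)=2\xi^Td-d^THd+O(\sqrt R\rho)$.

In case (i), $\|u^M-\mu\|\lesssim\sqrt R$, and the $M$-part of $\dot f(u^M-\mu)$ is $O(\rho)$. Since $f$ is concave everywhere and strongly concave on the ball, the constrained maximizer lies within $O(\rho)$ of this point. This proves (8) and (9).

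In case (ii), on the sphere $\|d\|^2=R$ we have $f(d)\le O(\sqrt{kxR})-cR\le-1$ for large $c_*$. Concavity extends this bound outside the sphere. Every $d=\sqrt N\theta-\mu$ with $\theta$ supported on $M$ lies there. □

Define $g_M(v)=\varphi^T(\mu^M-\mu)$ and $\sigma_M^2(v)=\varphi_M^TH_{MM}^{-1}\varphi_M\asymp1$. In case (i), (8) and (C4) give
$$\sqrt N\{\hat\beta_M(v)-\beta_j(v)\}=g_M+\varphi_M^TH_{MM}^{-1}\xi_M+O(\rho),\qquad \sqrt N\hat\sigma_M=\sigma_M+O(\rho).\tag{10}$$
For a fixed $J$, the events $\mathcal E(J)$ hold in all windows with probability $1-O(n^{-1})$. Taking $J=M=S$ proves the claim about the oracle length made in Section 4.

*Proof of Theorem 3.1.* Fix $(M,j)$, and take $J=M\cup M^*$ and $R=c_*kx$. Then $x\asymp\log n$ and $\rho\to0$. Consider a window with $\|\mu_{M^c}\|^2\le R$. By (6) and (10), the coverage probability at $v$ is
$$\Phi(z-g_M/\sigma_M)-\Phi(-z-g_M/\sigma_M)+o(1).$$
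The leading term is a smooth even function of $g_M/\sigma_M$. Hence
$$|P\{\beta_j(v)\in I_M(v)\}-(1-\alpha)|\lesssim\min(1,g_M^2)+o(1),\tag{11}$$
uniformly in $M$, $j$ and $v$. Now $g_M^2\lesssim\|\mu_{M^c}\|^2$, and the remaining windows have $\min(1,\|\mu_{M^c}\|^2)=1$. Therefore
$$|E\,\mathrm{AC}(I_M)-(1-\alpha)|\lesssim\Omega(M)+o(1).$$

For fixed $(M,j)$, $\mathrm{AC}(I_M)$ is an average of $m$ independent variables in $[0,1]$. Hoeffding's inequality and a union bound over at most $p^{2k}$ pairs give
$$\max_{M,j}|\mathrm{AC}(I_M)-E\,\mathrm{AC}(I_M)|=O_P(\sqrt{kh\log p}).\tag{12}$$
This completes the proof. □

*Proof of Theorem 3.2.* Apply the lemmas with $k=3s$, $J=U$ and $R=4s\log^2n$, so that $\rho\asymp\rho_n$. Fix $j\in M\subseteq U$ with $M^*\subseteq U$ and $|U|\le3s$.

First suppose that $\|\mu_{M^c}\|^2\le R$. By (10), on $\mathcal E(U)$,
$$\sqrt N(\hat\beta_M-\hat\beta_U)=g_M+\varphi_M^TH_{MM}^{-1}\xi_M-\varphi_U^TH_{UU}^{-1}\xi_U+O(\rho_n).$$
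Because $H_{MU}H_{UU}^{-1}\varphi_U=\varphi_M$, the normal approximation (6) to the random part has variance $\sigma_U^2-\sigma_M^2\ge0$. For $D\sim\mathcal N(g,\sigma_U^2-\sigma_M^2)$,
$$E\exp\{-D^2/(2\sigma_M^2)\}=\frac{\sigma_M}{\sigma_U}\exp\{-g^2/(2\sigma_U^2)\}.$$
The right side of (2) is a bounded Lipschitz function of the scaled difference and the two scaled standard errors, which are bounded away from zero. Its mean on $\mathcal E(U)$ is therefore
$$\frac{\sigma_M}{\sigma_U}\big[1-\exp\{-g_M^2/(2\sigma_U^2)\}\big]+O(\rho_n).\tag{13}$$
Replacing (2) by 1 can only increase it. Thus $\min(1,g_M^2)\lesssim E\psi_{M,U}(v)+O(\rho_n)$.

Now suppose that $\|\mu_{M^c}\|^2>R$. On $\mathcal E(U)$, Lemma A.2(i) applied to $U$ gives $\|\sqrt N\hat\theta_U-\mu\|\lesssim\sqrt{s\log n}$. So either the fit on $M$ fails, or
$$\sqrt N\|\hat\theta_U-\hat\theta_M\|\ge\sqrt R-O(\sqrt{s\log n})>\sqrt s\log n .$$
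In both events $\psi_{M,U}=1$. Combining the two cases with (11) shows that, for every candidate $M$,
$$|E\,\mathrm{AC}(I_M)-(1-\alpha)|\lesssim E\int_0^1\psi_{M,M\cup M^*}\,dv+o(1).\tag{14}$$

For $M=S$ and $U=S\cup M'$, we have $g_S=0$, and $N\|\hat\theta_S-\hat\theta_U\|^2\lesssim s\log n$ on $\mathcal E(U)$. The replacement by 1 does not occur there for large $n$. Hence (13) gives $E\int\psi_{S,S\cup M'}\,dv=O(\rho_n)$.

Each integral in (3) averages $m$ independent variables in $[-1,1]$. As in (12), all these integrals and all the average coverages are within $O_P(\sqrt{sh\log p})$ of their means, simultaneously in $(j,M,M')$. Two conclusions follow. With probability tending to one, $S$ is admissible for every $j$, which proves the length bound. Also, taking $M'=M^*$ in (3) and using (14), every admissible set has average coverage $1-\alpha+o_P(1)$. □

**Lemma A.3.** *Suppose that $k^2\le N$ and $kR\lesssim N$. Let $a_l$ be deterministic vectors and $Q_l$ deterministic symmetric matrices, each supported on at most $k$ blocks, with $\|a_l\|^2\lesssim R$ and $\|Q_l\|\lesssim1$. For $t\ge1$, with probability at least $1-4e^{-t}$,*
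$$\Big|h\sum_la_l^T\xi_l\Big|\lesssim\Big(h^2t\sum_l\|a_l\|^2\Big)^{1/2}+ht,$$
$$\Big|h\sum_l\{\xi_l^TQ_l\xi_l-\mathrm{tr}(Q_lH_l)\}\Big|\lesssim\sqrt{hkt}+hkt+k\omega .$$

*Proof.* The sum $\sum_la_l^T\xi_l$ has independent terms of size $O(\sqrt{kR/N})$ and variance $O(\sum_l\|a_l\|^2)$. Bernstein's inequality gives the first bound.

For the second, restrict $\xi$ to the support of $Q$ and let $\Xi=\xi^TQ\xi$. The vector $\xi$ is a sum of independent centered vectors of norm $O(\sqrt{k/N})$, and its covariance has norm $O(1)$. Separating diagonal and off-diagonal terms gives $\mathrm{var}(\Xi)\lesssim k+k^2/N\lesssim k$. By (5), $E\Xi=\mathrm{tr}(QH)+O(k\omega)$.

Talagrand's inequality [4] gives $\|\xi\|\lesssim\sqrt k+\sqrt y+y\sqrt{k/N}$ with probability $1-e^{-y}$; we use it with $y=k$. The bounded difference inequality gives $\|\xi\|\lesssim\sqrt{k(1+y)}$ with probability $1-e^{-y}$. Together they imply, for $y\ge1$,
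$$P(|\Xi-E\Xi|>cky)\le\min(e^{-k},e^{-y})\le e^{-(k+y)/2}.$$
Splitting at $ck$, we obtain for every integer $r\ge2$
$$E|\Xi-E\Xi|^r\le(ck)^{r-2}\mathrm{var}(\Xi)+r!\,(2ck)^re^{-k/2}\lesssim r!\,k\,(2ck)^{r-2}.$$
The moment form of Bernstein's inequality, applied across windows, finishes the proof. □

*Proof of Theorem 3.3.* Take $k=2\kappa s$, $J=\{1,\ldots,p\}$ and $R=4\kappa^4s^2\log p$. Then $x\asymp\log p$, and $k\sqrt R\rho$ is at most a constant multiple of $e_n$. We work on the event that $\mathcal E(J)$ holds in every window. Subtract the constant $2h\sum_l\ell_l(\theta_l^*)$ from $F$. Below, $e$ is a large constant multiple of $e_n$. That multiple may depend on $\kappa$, but $c_1,c_2,c_3$ do not.

*Three uniform inequalities.* Let $\mathcal F$ be the deterministic family of sets $M$ with $|M|\le\kappa s+1$ and $\max_l\|\mu_{l,M^c}\|^2\le R$. Put $b(M)=h\sum_lb_l(M)$. We claim that, with probability tending to one, for all $M\in\mathcal F$ and $B\subseteq M\setminus M^*$,
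$$|F(M)+b(M)|\le b(M)/2+e,\tag{15}$$
$$\sum_{a\in M^*\setminus M}\{F(M\cup a)-F(M)\}\ge c_1b(M)-e,\tag{16}$$
$$\sum_{a\in B}\{F(M)-F(M\setminus a)\}\le c_2b(M)+e.\tag{17}$$

By (9), we may replace $F(M)$ by $h\sum_lG_l(M)-q|M|$, at a total cost of $O(k\sqrt R\rho)$. We use Lemma A.3 with $t=3k\log p$, which permits a union bound over $(M,B)$. Its quadratic error is at most a multiple of $e_n$. For any fixed $\delta>0$, its linear error is at most $\delta h\sum_l\|a_l\|^2+O(ht/\delta)$. Inequality (15) now follows from (7).

For (16), put $A=M^*\setminus M$ and
$$D=H_{AA}-H_{AM}H_{MM}^{-1}H_{MA},\qquad \tilde\xi=\xi_A-H_{AM}H_{MM}^{-1}\xi_M .$$
Maximizing the quadratic over one additional block gives
$$G_l(M\cup a)-G_l(M)=\|D_{aa}^{-1/2}(D\mu_A+\tilde\xi)_a\|^2 .$$
The eigenvalues of $D$ are of order one. The sum over $a\in A$ therefore has the form $\|\nu+\Pi\xi\|^2$, with deterministic $\nu$ and $\Pi$ satisfying
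$$\|\nu\|^2\asymp b_l(M),\qquad \|\Pi\|\lesssim1,\qquad \mathrm{tr}(\Pi^T\Pi H)=q|A| .$$
Expanding the square and applying Lemma A.3 proves (16).

For (17), put $\Theta=H_{MM}^{-1}$. For $a\in B$ we have $\mu_a=0$, so
$$G_l(M)-G_l(M\setminus a)=\|\Theta_{aa}^{-1/2}(\mu^M-\mu+\Theta\xi_M)_a\|^2 .$$
The sum over $B$ has the same form, now with $\|\nu\|^2\lesssim b_l(M)$ and trace $q|B|$. This proves (17).

*Part (a).* For any $M$ of size $k_0$, call a window light if $\|\mu_{l,M^c}\|^2\le R$, and heavy otherwise. Apply the proof of (15) to the light windows and Lemma A.2(ii) to the heavy ones. Uniformly in $M$,
$$F(M)\le-\frac h2\sum_{l\text{ light}}b_l(M)-2h\,\#\{l\text{ heavy}\}+e\le-c\,\Omega(M)+e .$$
Every superset of $M^*$ of size $k_0$ has $F\ge-e$. Thus $\Omega(\tilde M)\lesssim e$, and Theorem 3.1 applies.

*Part (b), Step 1.* We use the standard Lasso argument [3, 18]. Let $\lambda=\kappa\sqrt{N\log p}$, which exceeds $2\|\dot\ell(\theta^*)\|_\infty$ for large $\kappa$. Let $d$ be any point of the segment from $0$ to $\check\theta-\theta^*$. By concavity, the penalized criterion at $\theta^*+d$ is at least its value at $\theta^*$. Hence
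$$0\le\dot\ell(\theta^*)^Td-\ell(\theta^*+d)+\ell(\theta^*)\le\tfrac32\lambda\|d_{M^*}\|_1-\tfrac12\lambda\|d_{M^{*c}}\|_1 .\tag{18}$$
In particular, $\|d\|_1\lesssim\sqrt s\|d\|$.

Sort the coordinates of $d$ by magnitude and split them into groups of $k$. The norms of all groups after the first sum to at most $\|d\|_1/\sqrt k$. By (5),
$$\|H^{1/2}d\|\ge c\|d\|-O(\|d\|_1/\sqrt k)\gtrsim\|d\|$$
for large $\kappa$. If $\|d\|_1\le1$, the risk-set weights change by bounded factors along the segment. The middle term of (18) is then at least a constant multiple of
$$Nd^THd-O(\sqrt{Nx})\|d\|_1^2\gtrsim N\|d\|^2 .$$
It follows that $\|d\|\lesssim\lambda\sqrt s/N$ and $\|d\|_1\lesssim\lambda s/N\to0$. The segment therefore never reaches $\|d\|_1=1$, and $\|\check\theta-\theta^*\|\lesssim\kappa\sqrt{s\log p/N}$.

For large $\kappa$, this error is below the threshold in Step 1. So $M_0\subseteq S$ and $\max_l\|\mu_{l,M_0^c}\|^2\le R$. Every set examined later contains $M_0$ and belongs to $\mathcal F$.

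*Step 2.* Put $\Gamma(M)=2e-F(M)$. By (15),
$$b(M)/2+e\le\Gamma(M)\le3b(M)/2+3e .$$
A swap never increases $\Gamma$, since the added covariate may be deleted again. Suppose that $\Gamma(M)\ge c_3e$, where $c_3=3(2c_1+1)/c_1$. By (16), the addition gains at least $c_1\Gamma(M)/(3s)$.

The enlarged set has at least $(\kappa-1)s$ members outside $S$, and its value of $b$ is at most $b(M)$. By (17), the deletion loses at most $(2c_2+1)\Gamma(M)/\{(\kappa-1)s\}$. For large $\kappa$, the swap thus multiplies $\Gamma$ by at most $1-c_1/(6s)$. Initially $\Gamma/e\le n$ for large $n$. Hence $\Gamma(M_1)\le c_3e$.

*Step 3.* By construction, $\Gamma(\check M)\le c_3e+\epsilon_n\to0$. Thus $\Omega(\check M)\lesssim b(\check M)\to0$, and Theorem 3.1 gives the coverage.

To bound the length, let $B\subseteq M\setminus\{j\}$ and $y=\Theta\varphi_M$. Block inversion gives
$$\sigma_M^2-\sigma_{M\setminus B}^2=y_B^T\Theta_{BB}^{-1}y_B\asymp\sum_{a\in B}\|y_a\|^2 .$$
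Apply this to $B=M\setminus S$ and to each of its elements, and note that $\sigma_{M\cap S}\le\sigma_S$. After integrating over $v$ and using (10), we obtain
$$\sum_{a\in M\setminus S}\{L(M)-L(M\setminus a)\}\ge c\{L(M)-L(S)\}-O(k\rho).\tag{19}$$

Fix $\delta>0$, and suppose that $L(\check M)>L(S)+\delta$. Since $L$ decreases in Step 3, the same inequality holds at every set visited. For large $n$, the positive terms in (19) then sum to at least $c\delta/2$. In particular, a candidate for deletion always exists.

Apply (17) to the indices of these positive terms. The smallest of several ratios with positive denominators is at most the ratio of the sums. So the ratio chosen in Step 3 is $O\{\Gamma(M)/\delta\}$. Every proposed deletion, including the final rejected one, therefore satisfies
$$\Gamma(M\setminus a)\le\Gamma(M)\exp\big[c'\{L(M)-L(M\setminus a)\}/\delta\big].$$
The decreases of $L$ sum to at most $L(M_1)=O(1)$. The rejected set thus has $\Gamma\le c_3e\exp\{O(1/\delta)\}$, which is less than $\epsilon_n=\sqrt{e_n}$ for large $n$. Since $\Gamma(M_1)\ge0$, that deletion would have been accepted, a contradiction. Finally $L(S)\asymp1$, which proves the length bound. □

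For the lower bounds, take $V$ uniform, $\lambda_0=1$ and $C=\tau=1$. Let $Z_1,\varepsilon_2,\ldots,\varepsilon_p$ be independent random signs, independent of $V$, and set
$$Z_a=\varepsilon_a+Z_1/\sqrt k,\qquad a\ge2 .$$
Then
$$\mathrm{var}(u^TZ)=\Big(u_1+k^{-1/2}\sum_{a\ge2}u_a\Big)^2+\sum_{a\ge2}u_a^2,$$
which lies between $\|u\|^2/3$ and $3\|u\|^2$ for $k$-sparse $u$.

Let $A\subseteq\{2,\ldots,p\}$ have size $s-1$, and let $r(v)$ be constant on each window with $|r|\le1/s$. Set
$$\beta_a=r\ \ (a\in A),\qquad \beta_1=-(s-1)r/\sqrt k,\qquad \beta_a=0\ \text{ otherwise}.\tag{20}$$
The linear predictor is $\eta_A=r(V)\sum_{a\in A}\varepsilon_a\in[-1,1]$, so the model belongs to $\mathcal P$. Relative to $\beta=0$, the density of $(X,\Delta)$ is
$$f_\eta=\exp\{\Delta\eta-X(e^\eta-1)\}.$$
For $|\eta|\le1$ it is bounded above and below, and Lipschitz in $\eta$. In the remaining proofs, constants may also depend on the bound for $k/s$.

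*Proof of Theorem 4.1.* For (a), take the constant $r=\min\{c'\sqrt{\log p/n},1/s\}$. Draw $A$ by choosing one index uniformly from each of $s-1$ disjoint groups of size at least $p/(2s)$. Let $P_+$ and $P_-$ be the resulting mixture laws of the sample for $r$ and $-r$.

The marginal law of $(X,\Delta)$ depends on neither $A$ nor the sign. Let $Q$ give $(X,\Delta)$ this law, independently of $(Z,V)$. Let $L_A$ be the one-observation likelihood ratio relative to $Q$, for either fixed sign.

Condition under $Q$ on $(X,\Delta)$ and on the signs indexed by $A\cap A'$. Then $L_A$ and $L_{A'}$ are independent and have the same conditional mean. That mean is a Lipschitz function of $r\sum_{a\in A\cap A'}\varepsilon_a$, and it has expectation one given $(X,\Delta)$. Therefore
$$E_Q(L_AL_{A'})\le1+c''r^2|A\cap A'| .$$
Averaging over independent $A$ and $A'$ gives
$$1+\chi^2(P_\pm,Q^n)\le E\exp(c''nr^2|A\cap A'|)\le\exp\big(2s^2p^{-1}e^{c''nr^2}\big)\to1,$$
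provided $c'$ is so small that $c''nr^2\le(\log p)/6$. Hence $P_+$ and $P_-$ are asymptotically equal in total variation.

Under $P_+$, an honest band consequently covers each of the two values $\pm(s-1)r/\sqrt k$ on a fraction at least $1-\alpha-o_P(1)$ of the range. It covers both on a fraction at least $1-2\alpha-o_P(1)$. Its average length is therefore at least a constant multiple of $\sqrt s\,r$ with probability tending to one. This proves (a).

For (b), let $r(v)=\min\{c'\sqrt{\log p/N},1/s\}$ on the window containing $v_0$, and let $r(v)=0$ elsewhere. Define $Q$ as before, conditionally on $V$. The one-observation bound becomes $1+c''hr^2|A\cap A'|$, so the two mixtures are again asymptotically equal. The interval contains both values of $\beta_1(v_0)$ with $P_+$-probability at least $1-2\alpha-o(1)$. □

*Proof of Theorem 4.2.* Index the coordinates of $y_l$ by $2,\ldots,p$. Under the alternative, $y_l$ is a standard normal vector plus $g_l\sqrt{\vartheta/(s-1)}\,\mathbf 1_A$, with independent standard normal $g_l$. We condition on the $g_l$. With probability tending to one, $\max_l|g_l|\le2\sqrt{\log n}$.

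Generate $V_i$, $Z_{i1}$ and $(X_i,\Delta_i)$ from the model with $\beta=0$, and put $\zeta_i=\Delta_i-X_i\in[-1,1]$. With probability tending to one, every window contains at most $2N$ subjects. For the subjects in window $l$, form
$$\tilde y_i=\zeta_iy_l/\sqrt{2N}+E_i .$$
Here the $E_i$ are centered Gaussian vectors, independent across coordinates, with covariance $\mathrm{Id}-\zeta\zeta^T/(2N)$ across subjects. This matrix is positive semidefinite. Given the $\zeta_i$, the $\tilde y_i$ are independent and have identity covariance. Set $\varepsilon_{ia}=\mathrm{sign}(\tilde y_{ia})$ and $Z_{ia}=\varepsilon_{ia}+Z_{i1}/\sqrt k$.

Under the null, this produces a sample from the model with $\beta=0$, up to an event of vanishing probability. Under the alternative, put $r_l=g_l\sqrt{\vartheta/\{\pi N(s-1)\}}$, so that $s\max_l|r_l|\to0$. For $a\in A$, the conditional mean of $\varepsilon_{ia}$ is $\zeta_ir_l+O(|r_l|^3)$. Relative to $\beta=0$, the generated observation therefore has log density $\zeta_i\eta_A+O(sr_l^2)$.

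Model (20) with $r=r_l$ on $\mathcal W_l$ has log density $\zeta_i\eta_A+O(\eta_A^2)$. Both log densities are bounded. The squared Hellinger distance for one observation in window $l$ is thus
$$O\{E(\eta_A^2+sr_l^2)^2\}=O(s^2r_l^4).$$
For the whole sample it is $O(\vartheta^2m\log^2n/N)\to0$. The guarantees of the band therefore hold for the generated data.

Reject the null when the band contains zero on less than half of $[0,1)$. This fraction can be estimated consistently from $n$ uniform points. Under the null it is at least $1-\alpha-o_P(1)$, and $1-\alpha>1/2$.

Under the alternative, $|\beta_1(v)|\ge c|g_l|\sqrt{\vartheta/N}$ on $\mathcal W_l$. Fix $\delta>0$. If $0\in I(v)$, then at least one of the following holds: $\beta_1(v)\notin I(v)$; $|g_l|\le\delta$; or $|I(v)|\ge c\delta\sqrt{\vartheta/N}$. By honesty, the law of large numbers and Markov's inequality, the fraction of such $v$ is at most
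$$\alpha+\delta+\frac{c_1}{c\delta\sqrt\vartheta}+o_P(1).$$
Choosing $\delta$ small and then $\vartheta$ large makes the constant part less than $1/2$. Both errors of the test therefore vanish. □
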